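# The Price of Optimism in the Adaptive Control of Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well optimism uses prior knowledge in Linear Quadratic (LQ) control. The algorithm of Abbasi-Yadkori and Szepesvári (2011) accepts an arbitrary set of candidate systems, but its $\tilde O(\sqrt T)$ rate does not improve when this set is informative. We compare its regret with that of a controller which is told that the true system is one of two candidates. Up to logarithmic factors, the worst ratio over all prior sets is $1+\min\{\kappa^2,\|A_*\|\sqrt T\}$, where $\kappa$ is the condition number of the true state matrix $A_*$, and no optimistic choice of models does better. In particular, optimism attains the best rate on every prior set if and only if $A_*$ is invertible or zero. If the controller may apply the optimal gain of any candidate, optimistic or not, then $\kappa^2$ is replaced by $\kappa$ for systems with several inputs and by $1$ for systems with one input.

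## 1. Introduction

We study LQ control when the unknown dynamics $(A_*,B_*)$ belong to a known set $\mathcal S$. The set may encode known entries, a physical parametrization, or a finite list of models. Abbasi-Yadkori and Szepesvári (2011), building on Campi and Kumar (1998), intersect $\mathcal S$ with a confidence ellipsoid and apply the optimal gain of the cheapest model that remains. Their algorithm uses all of $\mathcal S$, whereas their analysis uses only some uniform bounds on its members. Does the algorithm make the best possible use of $\mathcal S$?

Prior knowledge can change the rate of regret. Without structure, $\sqrt T$ is optimal (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). Polylogarithmic regret is possible if $B_*$ is known, or if $A_*$ is known and the optimal gain has full row rank (Cassel et al., 2020; Jedra and Proutiere, 2022). It is also possible under more general identifiability conditions (Faradonbeh et al., 2020; Vignola et al., 2026). Liu (2026a) classifies the local minimax rates of affine families. For fixed affine families with partial observations, Liu (2026b) finds intermediate powers of $T$ and attains them by tuning a probing signal to an exponent computed offline. These works design a controller for the structure at hand.

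There is reason to doubt that optimism can match such designs. In linear bandits it can be arbitrarily far from the optimal instance-dependent regret, because it ignores actions that are informative but look bad (Lattimore and Szepesvári, 2017). The same can happen in LQ control. Take identity cost matrices and, omitting the noise, consider the two systems

$$
(x_1,x_2)\mapsto\big(0,\ \tfrac12x_1\big),\qquad (x_1,x_2)\mapsto\big(u+\gamma x_1,\ \tfrac12x_1+hu\big),\qquad \gamma=\frac{h}{2+2h^2}.
$$

Their optimal controls are $u=0$ and $u=-\gamma x_1$. The second system is cheaper, and under its control law the two closed loops differ by $O(h^2)$. If the first system is true and $h\approx T^{-1/4}$, optimism pays about $\sqrt T$. A few unit pulses would have told the systems apart.

We show that this failure is governed by the condition number $\kappa$ of $A_*$. Call a policy *proper* if it always applies the optimal gain of some member of $\mathcal S$. Certainty equivalence and posterior sampling on $\mathcal S$ are examples. The table gives, up to logarithmic factors, the worst ratio over all prior sets between the regret of each class and the regret needed against the hardest single alternative.

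| Class of policies | One input | Several inputs |
|---|---|---|
| Optimistic | $1+\min\{\kappa^2,\lVert A_*\rVert\sqrt T\}$ | $1+\min\{\kappa^2,\lVert A_*\rVert\sqrt T\}$ |
| Proper | $1$ | $1+\min\{\kappa,\lVert A_*\rVert\sqrt T\}$ |

When the candidates have invertible state matrices, as sampled continuous-time plants do, the 2011 algorithm is therefore minimax optimal on every prior set up to a factor $O(\log^2T)$. This needs no smoothness, convexity or identifiability, and no tuning to the rate. At every singular $A_*\ne0$, on the other hand, there is a fixed prior set on which the algorithm pays $\sqrt T$ although polylogarithmic regret is possible. To our knowledge, these ratios have not been studied before.

The rank of $A_*$ has a known role in identification. Following Polderman (1986), Faradonbeh et al. (2020, Theorem 2) show that the optimal gain and the closed-loop matrix determine the system exactly when $A_*$ is invertible; see also Liu (2026a, Corollary 2). Our main tool, Lemma 10, is a global quantitative counterpart of this fact. It bounds the information available from probing by the information that the learner collects anyway.

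Several other ingredients are borrowed. The hardest-alternative benchmark comes from statistics (Cai and Low, 2015). Lemma 9 is a state-feedback version of the two-point bound of Liu (2026b). The state bound uses the idea of a few exceptional times from Campi and Kumar (1998) and Abbasi-Yadkori and Szepesvári (2011). Vignola et al. (2026) also derive fast rates from cumulative prediction errors. Our proper policy uses the barycentric spanners of Awerbuch and Kleinberg (2008).

## 2. Notation and conventions

The Euclidean and spectral norms are written $\|\cdot\|$, and singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. For a matrix $M$, let $\|M\|_V^2=\operatorname{trace}(MVM^\top)$. Minimum and maximum are written $\wedge$ and $\vee$.

The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide positive constants, also denoted by $C$, that depend only on the quantities $n,d,Q,R,S,\rho,\lambda$ introduced below. They may be exponential in $n+d$. They do not otherwise depend on the true system or the prior set, and they do not depend on the horizon $T\ge10$. All selections are taken to be measurable.

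## 3. The Linear Quadratic Problem

The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^d$ satisfy

$$
x_{t+1}=\Theta_*z_t+w_{t+1},\qquad \Theta_*=(A_*,B_*),\qquad z_t=\begin{pmatrix}x_t\\u_t\end{pmatrix},\qquad x_0=0.
$$

The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q,R\succ0$.

For a stabilizable $\Theta=(A,B)$, let $P$ be the Riccati solution and $K$ the optimal gain. Put $L=A+BK$, $H=R+B^\top PB$ and $J=\operatorname{trace}P$. The pair $(P,K)$ is characterized by the stability of $L$ and the equations

$$
P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0. \tag{1}
$$

These equations give, for all $x$ and $u$,

$$
x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u-Kx)^\top H(u-Kx). \tag{2}
$$

The regret of a causal, possibly randomized policy $\pi$ on $\Theta$ is

$$
\mathrm{Reg}_T(\pi,\Theta)=\mathbb E\sum_{t<T}(u_t-Kx_t)^\top H(u_t-Kx_t).
$$

By (2), this is the expected total cost, including a terminal cost $x_T^\top Px_T$, minus $TJ$. Our benchmark is

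$$
\mathfrak r_T(\Theta,\mathcal S)=1+\sup_{\Theta'\in\mathcal S}\ \inf_\pi\ \big[\mathrm{Reg}_T(\pi,\Theta)\vee\mathrm{Reg}_T(\pi,\Theta')\big].
$$

The policy in this definition knows the pair $\{\Theta,\Theta'\}$. Thus $\mathfrak r_T$ is at most one plus the minimax regret over $\mathcal S$, with equality when $\mathcal S$ has two elements.

### 3.1. Assumptions

**Assumption A1** The noise vectors $w_t$ are independent and $N(0,I_n)$.

Let $S>0$ and $0<\rho<1$. A stabilizable system is *$(S,\rho)$-regular* if $\|\Theta\|_F\le S$, $\|K\|\le S$ and $\|L\|\le\rho$.

**Assumption A2** The *prior set* $\mathcal S$ is a known compact set of $(S,\rho)$-regular systems, and it contains $\Theta_*$.

These are the boundedness and contraction conditions of Abbasi-Yadkori and Szepesvári (2011). We need neither controllability nor a common stabilizing gain.

For a regular system, $P$, $H$ and their inverses are $O(1)$. By (1), $A=(I+BR^{-1}B^\top P)L$. The first factor equals $(P^{-1}+BR^{-1}B^\top)P$, so it and its inverse are $O(1)$. Hence

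$$
\sigma_i(A)\asymp\sigma_i(L),\qquad i=1,\dots,n. \tag{3}
$$

### 3.2. Parameter estimation

Define

$$
V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad \hat\Theta_t=\sum_{s<t}x_{s+1}z_s^\top V_t^{-1},
$$

$$
\beta_t(\delta)=\left(n\sqrt{2\log\frac{\det(V_t/\lambda)^{1/2}}{\delta}}+\sqrt\lambda\,S\right)^2,
$$

where $\lambda>0$ is fixed.

**Theorem 1 (Abbasi-Yadkori and Szepesvári, 2011, Theorem 1)** *For any policy and any $0<\delta\le1/2$, with probability at least $1-\delta$, we have $\|\hat\Theta_t-\Theta_*\|_{V_t}^2\le\beta_t(\delta)$ for all $t$.*

### 3.3. The design of the controller

Both of our controllers follow the same scheme.

> **Algorithm 1.** An episode starts at time $0$. A new one starts at time $t$ whenever $\det V_t>2\det V_\tau$, where $\tau$ is the start of the current episode.
>
> 1. At each start $\tau$, set $\mathcal P=\{\Theta\in\mathcal S:\|\Theta-\hat\Theta_\tau\|_{V_\tau}^2\le\beta_\tau(1/T)\}$. If this set is empty, replace it by one point of $\mathcal S$ nearest to $\hat\Theta_\tau$ in $\|\cdot\|_{V_\tau}$.
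> 2. Select a list of models from $\mathcal P$ by one of two rules.
>    - **OFU:** a single model minimizing $J$ over $\mathcal P$.
>    - **SPAN:** models $\Theta^0,\dots,\Theta^p$ whose gains span a simplex of maximal $p$-dimensional volume, where $p\le nd$ is the affine dimension of $K(\mathcal P)$.
> 3. At each step of the episode, draw $\tilde\Theta_t$ uniformly from the list and apply $u_t=K(\tilde\Theta_t)x_t$.

With the rule OFU, this is the algorithm of Abbasi-Yadkori and Szepesvári (2011), completed for the case of an empty intersection. They allow an error of $\tau^{-1/2}$ in the minimization. We write $\mathrm{OFU}^{\approx}$ for the version that allows an error of $(\tau\vee1)^{-1/2}$. We do not address the computational cost of either rule.

Formally, a policy is *proper* if at every step it selects some $\tilde\Theta_t\in\mathcal S$ and applies $u_t=K(\tilde\Theta_t)x_t$. A proper policy is *optimistic* if, for every $\Theta\in\mathcal S$,

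$$
\mathbb P_\Theta\big(J(\tilde\Theta_t)\le J(\Theta)\text{ for all }t<T\big)\ge9/10.
$$

This definition allows any confidence sets and any update schedule. By Theorem 1, OFU is optimistic.

## 4. Analysis

We first state the results and then prove them. Write $\alpha=\|A_*\|$, $\sigma=\sigma_n(A_*)$ and $\kappa=\alpha/\sigma$, with $\kappa=\infty$ if $\sigma=0$. Abbreviate $\mathfrak r_T=\mathfrak r_T(\Theta_*,\mathcal S)$.

**Theorem 2** *For every prior set $\mathcal S$ and every $\Theta_*\in\mathcal S$,*

$$
\mathrm{Reg}_T(\mathrm{OFU},\Theta_*)\lesssim\big(1+(\kappa^2\wedge\alpha\sqrt T)\big)\,\mathfrak r_T\log^2T.
$$

*If $\sigma>0$, then also $\mathrm{Reg}_T(\mathrm{OFU}^\approx,\Theta_*)\lesssim\sigma^{-2}\,\mathfrak r_T\log^2T$.*

**Theorem 3** *For every prior set $\mathcal S$ and every $\Theta_*\in\mathcal S$,*

$$
\mathrm{Reg}_T(\mathrm{SPAN},\Theta_*)\lesssim\big(1+(\kappa\wedge\alpha\sqrt T)\big)\,\mathfrak r_T\log^2T.
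$$

*If $d=1$, then $\mathrm{Reg}_T(\mathrm{SPAN},\Theta_*)\lesssim\mathfrak r_T\log^2T$.*

If $n=1$ or $\alpha\sqrt T<1$, these ratios are $O(\log^2T)$. The next theorem shows that they are sharp at every other system. The prior sets in Theorems 4 and 5 consist of $(2S,\bar\rho)$-regular systems, where $\bar\rho=(1+\rho)/2$.

**Theorem 4** *Let $\Theta_*$ be $(S,\rho)$-regular, with $n\ge2$ and $\alpha\sqrt T\ge1$.*

*(a) There is a prior set $\{\Theta_*,\Theta'\}$ on which every optimistic policy $\pi$ satisfies*

$$
\mathrm{Reg}_T(\pi,\Theta_*)\gtrsim(\kappa^2\wedge\alpha\sqrt T)\,\mathfrak r_T/\log^2T.
$$

*(b) If $d\ge2$, there is a prior set $\{\Theta_*,\Theta'\}$ on which every proper policy $\pi$ satisfies*

$$
\mathrm{Reg}_T(\pi,\Theta_*)\vee\mathrm{Reg}_T(\pi,\Theta')\gtrsim(\kappa\wedge\alpha\sqrt T)\,\mathfrak r_T/\log^2T.
$$

*In both parts, $\sigma_i(A')\asymp\sigma_i(A_*)$ for all $i$.*

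These two-point sets depend on $T$. At a singular system the failure also occurs on a fixed set.

**Theorem 5** *Let $\Theta_*$ be $(S,\rho)$-regular, with $A_*$ singular and nonzero. Each statement below holds on some prior set that contains $\Theta_*$, does not depend on $T$, and has minimax regret $O(\log^8T)$. Here constants may depend on $\Theta_*$.*

*(a) $\mathrm{Reg}_T(\mathrm{OFU},\Theta_*)\gtrsim\sqrt T$ for infinitely many $T$.*

*(b) If $d\ge2$, every proper policy has worst-case regret $\gtrsim\sqrt T$ for all large $T$.*

Theorems 2 and 5(a) give the following characterization.

**Corollary 6** *The regret of OFU at $\Theta_*$ is within a polylogarithmic factor of $\mathfrak r_T$ on every fixed prior set containing $\Theta_*$ if and only if $A_*$ is invertible or zero.*

We begin by showing that the prediction errors of all plausible models have a small sum. We then bound gain errors in terms of the benchmark and compare the two bounds using the Riccati equations. The same equations produce the hard instances.

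### 4.1. Bounding $\|x_t\|$

This subsection and the next apply to every version of Algorithm 1. Let $\mathcal P_t$ be the set in force at time $t$, and put

$$
s_t=\max_{\Theta\in\mathcal P_t}\|(\Theta-\Theta_*)z_t\|.
$$

Let $\xi$ be the least $y\ge\log T$ such that $\|\hat\Theta_t-\Theta_*\|^2_{V_t}\le\beta_t(\exp(-y))$ for all $t\le T$. Put $W=\max_{t\le T}\|w_t\|$ and $\Lambda=\xi+W^2$. Theorem 1 gives $\mathbb P(\xi>y)\le\exp(-y)$ for $y\ge\log T$. With Gaussian tail bounds, this yields

$$
\mathbb E\Lambda^2\lesssim\log^2T. \tag{4}
$$

The next lemma holds even when the confidence sets fail, which allows us to bound the expected regret.

**Lemma 7** *Almost surely, $\max_{t<T}\|z_t\|^2\lesssim\Lambda$, the number of episodes is $O(\Lambda)$, and $\sum_{t<T}s_t^2\lesssim\Lambda^2$.*

**Proof** Put $m=n+d$, $Z=\max_{t<T}\|z_t\|$ and $Y=\xi+\log(1+Z^2)$. If $t$ belongs to the episode starting at $\tau$, then $V_t\succeq V_\tau$ and $\det V_t\le2\det V_\tau$, so $V_t\preceq2V_\tau$.

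Every $\Theta\in\mathcal P_t$, including a replacement point, is within $\beta_\tau(\exp(-\xi))^{1/2}$ of $\hat\Theta_\tau$ in $\|\cdot\|_{V_\tau}$. The same holds for $\Theta_*$. Therefore $\|\Theta-\Theta_*\|^2_{V_t}\lesssim Y$. Since also $\|\Theta-\Theta_*\|_F\le2S$, the Cauchy–Schwarz inequality gives

$$
s_t^2\lesssim Y\gamma_t,\qquad\text{where }\gamma_t=z_t^\top\Big(YI+\sum_{s<t}z_sz_s^\top\Big)^{-1}z_t. \tag{5}
$$

Call $t$ *exceptional* if $\gamma_t\ge\bar\gamma:=(1+2mZ^2/Y)^{1/2}$. There are fewer than $2m$ exceptional times. To see this, suppose there are $2m$ of them, and add their matrices $z_tz_t^\top$ to $YI$ in chronological order. Each addition multiplies the determinant by at least $1+\gamma_t>\bar\gamma$. The resulting matrix $U$ has

$$
\det(U/Y)>\bar\gamma^{2m}=(1+2mZ^2/Y)^m.
$$

This is impossible, because every eigenvalue of $U/Y$ is at most $1+2mZ^2/Y$.

The selected model has a contracting closed loop, so at every time

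$$
\|x_{t+1}\|\le\rho\|x_t\|+s_t+\|w_{t+1}\|. \tag{6}
$$

At nonexceptional times, (5) gives $s_t\lesssim Y^{1/2}+Y^{1/4}Z^{1/2}$. At exceptional times we use instead $\|x_{t+1}\|\le\Gamma\|x_t\|+W$, where $\Gamma=1\vee S(1+S)$. Unrolling the recursion gives

$$
Z\lesssim\frac{(\Gamma/\rho)^{2m}}{1-\rho}\big(Y^{1/2}+Y^{1/4}Z^{1/2}+W\big).
$$

Thus $Z^2\lesssim Y+W^2=\Lambda+\log(1+Z^2)$, which implies $Z^2\lesssim\Lambda$ and $Y\lesssim\Lambda$. The number of episodes is at most $1+\log_2\det(V_T/\lambda)\lesssim\Lambda$.

Now (5) also holds with $\Lambda$ in place of $Y$. After this replacement $\gamma_t\le Z^2/\Lambda\lesssim1$, so

$$
\sum_{t<T}\gamma_t\lesssim\sum_{t<T}\log(1+\gamma_t)=\log\det\Big(I+\Lambda^{-1}\sum_{t<T}z_tz_t^\top\Big)\lesssim\log T\le\Lambda.
$$

This proves the last claim. ■

### 4.2. Regret Decomposition

Let $\mathcal F_t$ contain the history up to and including $u_t$. Let $\chi_t$ indicate that $t$ is not the start of an episode and that $\Theta_*\in\mathcal P_t$. Whether $t$ starts an episode is determined by $V_t$, so $\chi_t$ is $\mathcal F_{t-1}$-measurable.

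For the list in force at time $t$, define

$$
G_t=\max_{i,j}\Big\|(\Theta^i-\Theta_*)\begin{pmatrix}I\\K(\Theta^j)\end{pmatrix}\Big\|.
$$

Let $\varepsilon_t=(\tau\vee1)^{-1/2}$, where $\tau$ starts the episode containing $t$. Sums without limits run over $t<T$.

**Lemma 8** *(a) $\mathbb E\sum\chi_tG_t^2\lesssim\log^2T$ and $\mathbb E\sum\chi_t\varepsilon_t^2\lesssim\log^2T$.*

*(b) Suppose that $0\le q_t\lesssim1$ is constant on each episode and determined at its start. Then*

$$
\mathbb E\sum q_t\|x_t\|^2\lesssim\log^2T+\mathbb E\sum\chi_tq_t.
$$

**Proof** (a) For $t\ge1$, we have $\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}]\succeq I$. When $\chi_t=1$, the list is known at time $t-1$, and each of its gains is drawn with probability at least $1/(nd+1)$. Hence

$$
\mathbb E[s_t^2\mid\mathcal F_{t-1}]\ge\chi_tG_t^2/(nd+1).
$$

Lemma 7 and (4) give the first bound.

For the second, consider an episode with first time $\tau$ and last time $\tau'$. Since $V_{\tau'}\preceq2V_\tau$,

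$$
\sum_{t=\tau}^{\tau'}\|x_t\|^2\le\operatorname{trace}V_\tau+\|z_{\tau'}\|^2\lesssim(\tau\vee1)\Lambda.
$$

Summing over episodes gives $\sum\varepsilon_t^2\|x_t\|^2\lesssim\Lambda^2$. Finally, $\mathbb E[\chi_t\varepsilon_t^2]\le\mathbb E[\chi_t\varepsilon_t^2\|x_t\|^2]$.

(b) By (6) and convexity,

$$
\|x_{t+1}\|^2\le\rho\|x_t\|^2+\frac2{1-\rho}\big(s_t^2+\|w_{t+1}\|^2\big).
$$

Sum this inequality within each episode and multiply by the value of $q_t$ there. By Lemma 7, the initial states of the episodes and the terms $s_t^2$ contribute $O(\Lambda^2)$ in total. Thus

$$
\sum q_t\|x_t\|^2\lesssim\Lambda^2+\sum_{t\text{ not a start}}q_t\|w_t\|^2.
$$

The coefficient of $\|w_t\|^2$ is $\mathcal F_{t-1}$-measurable, and $\mathbb P(\Theta_*\notin\mathcal P_t)\le1/T$. Taking expectations finishes the proof. ■

Let $k_t=\max_i\|K(\Theta^i)-K(\Theta_*)\|$, where the maximum is over the current list. Part (b) with $q_t=k_t^2$ gives

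$$
\mathrm{Reg}_T\lesssim\log^2T+\mathbb E\sum\chi_tk_t^2. \tag{7}
$$

### 4.3. Bounding the Gain Error

For regular systems $\Theta$ and $\Theta'$, primes mark quantities that belong to $\Theta'$. Define

$$
D=K'-K,\quad \Delta=B'-B,\quad E=(\Theta'-\Theta)\begin{pmatrix}I\\K\end{pmatrix},\quad E'=(\Theta'-\Theta)\begin{pmatrix}I\\K'\end{pmatrix},
$$

$$
k=\|D\|,\qquad b=\|\Delta\|,\qquad a=\|E\|,\qquad a'=\|E'\|,\qquad e=a\vee a'.
$$

These numbers are all $O(1)$. We will often use the identity

$$
E'-E=\Delta D. \tag{8}
$$

**Lemma 9** *For all $\Theta,\Theta'\in\mathcal S$,*

$$
k^2\lesssim\mathfrak r_T(\Theta,\mathcal S)\,\big(T^{-1}+e^2+b^2k^2\big).
$$

**Proof** Take a policy whose regret is at most $r<\infty$ on both systems, and put $v_t=u_t-Kx_t$. Under $\Theta$ we have $x_{t+1}=Lx_t+Bv_t+w_{t+1}$. Hence $\mathbb E_\Theta\sum_{t<N}\|x_t\|^2\lesssim N+r$ for $N\le T$.

Since $(\Theta'-\Theta)z_t=Ex_t+\Delta v_t$, the divergence (14) of Appendix A satisfies

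$$
\mathrm{KL}_N\le C\big(e^2N+(e^2+b^2)r\big).
$$

If $C(e^2+b^2)r>1/4$, then $k^2\lesssim r(e^2+b^2k^2)$. Otherwise take $N=T\wedge\lfloor1/(4Ce^2)\rfloor$, with $N=T$ if $e=0$. Then $\mathrm{KL}_N\le1/2$, and Lemma 12(a) gives $(N+1)k^2\lesssim1+r$. Also $1/(N+1)\lesssim T^{-1}+e^2$.

In both cases $k^2\lesssim(1+r)(T^{-1}+e^2+b^2k^2)$. Take the infimum over policies. ■

### 4.4. Bounding the Value of Probing

The terms in Lemma 9 have a direct meaning. Applying one of the two gains yields information of order at most $e^2$ per step. A probe that costs as much as using the wrong gain yields $b^2k^2$. An optimist who prefers $\Theta'$ collects only $a'^2$. The next lemma compares these amounts, without assuming that the systems are close.

**Lemma 10** *Let $\Theta$ and $\Theta'$ be regular, and let $\alpha,\sigma,\kappa$ refer to the state matrix of $\Theta$.*

*(a) Suppose $J'\le J+\varepsilon$, where $\varepsilon\ge0$. Then $k^2\lesssim\varepsilon+\alpha a'+a'^2$. If $\sigma>0$, then*

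$$
e+bk\lesssim\kappa a'+\varepsilon/\sigma.
$$

*(b) Whatever the costs, $k^2\lesssim\alpha e+e^2$. If $\sigma>0$, then $b^2k^2\lesssim\kappa e^2$. If $d=1$, then $bk\le2e$.*

**Proof** Put $L^\circ=A+BK'=L+BD$, so that $L'=L^\circ+E'$. Taking $u=K'x$ in (2) gives

$$
Q+K'^\top RK'+L^{\circ\top}PL^\circ=P+D^\top HD.
$$

Subtract this from the first equation of (1) for $\Theta'$, and solve the resulting Lyapunov equation:

$$
P'-P=\sum_{j\ge0}(L'^\top)^j\big(D^\top HD+X\big)L'^j,\qquad X=L'^\top PL'-L^{\circ\top}PL^\circ. \tag{9}
$$

By (3), $\|X\|\lesssim a'(\alpha+k+a')$. Subtracting the second equations of (1) for the two systems gives

$$
\Delta^\top PL=-RD-B'^\top(P'L'-PL). \tag{10}
$$

(a) Taking traces in (9), we obtain

$$
\varepsilon\ge\lambda_{\min}(R)k^2-Ca'(\alpha+k+a').
$$

Young's inequality yields $k^2\le C_1(\varepsilon+\alpha a'+a'^2)$ for a constant $C_1$.

By (9), $\|P'-P\|\lesssim k+a'$, and clearly $\|L'-L\|\lesssim k+a'$. So (10) and (3) give $\sigma b\lesssim k+a'$.

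If $k^2\le2C_1a'^2$, then $bk\lesssim a'$. Otherwise $a'\lesssim k$ and $k^2\le2C_1(\varepsilon+\alpha a')$, so

$$
bk\lesssim k^2/\sigma\lesssim\kappa a'+\varepsilon/\sigma.
$$

Finally, $e\le a'+bk$ by (8).

(b) Equation (9) implies $P'-P\succeq-Ca'I$. Exchanging the systems gives $P-P'\succeq-CaI$. Hence $\|P'-P\|\lesssim e$. Since $L'=L+B'D+E$, equation (10) becomes

$$
\Delta^\top PL=-H'D+O(e). \tag{11}
$$

By (8), $\|\Delta D\|\le2e$. Multiplying (11) on the left by $D^\top$ gives $k^2\lesssim\alpha e+ke$, and therefore $k^2\lesssim\alpha e+e^2$.

Multiplying instead by $\Delta H'^{-1}$ gives $\Delta H'^{-1}\Delta^\top PL=O(e)$, and therefore $\sigma b^2\lesssim e$. Consequently

$$
b^2k^2\lesssim b^2\alpha e+b^2e^2\lesssim\kappa e^2.
$$

If $d=1$, then $\Delta$ is a column and $D$ is a row, so $bk=\|\Delta D\|\le2e$. ■

### 4.5. Constructing Hard Alternatives

To show that Lemma 10 is sharp, we prescribe the gain and the closed loop of an alternative and then solve for its dynamics.

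Fix a regular $\Theta$ with $A\ne0$ and $n\ge2$. Let $\ell_i=\sigma_i(L)$, with corresponding orthonormal left singular vectors $y_i$. Choose $g_1,g_2\in\mathbb R^d$ with $g_i^\top Hg_i=1$. If $d\ge2$, also require $g_1^\top Hg_2=0$. Define

$$
F=h\,g_1y_1^\top+f\,g_2y_n^\top,\qquad \varphi(F)=-P^{-1}(I+BF)^{-\top}F^\top H.
$$

The parameter $h$ will set the change in the gain, and $f$ the change in the input matrix.

**Lemma 11** *There is a constant $f_0>0$ with the following property. Whenever $0<h\le f\le f_0$ and $f\ell_n\le h\ell_1$, there is a $(2S,\bar\rho)$-regular system $\Theta'=\Theta(h,f)$ such that*

$$
D=FL,\qquad \Delta=\varphi(F)+O(h^2),\qquad\|\Theta'-\Theta\|\lesssim f,\qquad\sigma_i(A')\asymp\sigma_i(A),
$$

$$
k\asymp h\ell_1,\qquad a'\asymp h^2\ell_1,\qquad b\asymp f,\qquad J-J'\asymp h^2\ell_1^2.
$$

*In the family formed by $\Theta$ and these systems, the gain of any member applied to any member gives a closed loop of norm at most $\bar\rho$.*

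**Proof** We choose a large constant $M$ first and a small $f_0$ afterwards. Set

$$
\mu=Mh^2,\qquad K'=K+FL,\qquad L^\circ=(I+BF)L,\qquad L'=(1-\mu)L^\circ.
$$

For small $f_0$ we have $\mu\le1/2$ and $\|BF\|\le(1-\rho)/2$. Then $\|L'\|\le\bar\rho$, and the singular values of $L^\circ$ and $L'$ are comparable to those of $L$. The rows $y_1^\top L$ and $y_n^\top L$ are orthogonal, with norms $\ell_1$ and $\ell_n$. Hence $\|FL\|\asymp h\ell_1$. Also $\|F\|\asymp f$.

Let $P'$ solve $P'=Q+K'^\top RK'+L'^\top P'L'$. The derivation of (9) applies, with

$$
X=-(2\mu-\mu^2)L^{\circ\top}PL^\circ.
$$

In the trace of (9), the term $D^\top HD$ contributes $O(h^2\ell_1^2)$. The term $X$ contributes a negative amount of order $Mh^2\ell_1^2$. The constants in both estimates are independent of $M$. For large $M$, we therefore have $\operatorname{trace}(P-P')\asymp h^2\ell_1^2$. With $M$ now fixed, (9) also gives $P'-P=O(h^2)$.

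Define the alternative by

$$
B'^\top=(1-\mu)^{-1}(B^\top P-RF)(I+BF)^{-1}P'^{-1},\qquad A'=L'-B'K'. \tag{12}
$$

Then

$$
RK'+B'^\top P'L'=RK+RFL+(B^\top P-RF)L=0.
$$

By (1), $P'$ and $K'$ are the Riccati solution and the optimal gain of $(A',B')$.

Substituting $B^\top P-RF=B^\top P(I+BF)-HF$ into (12) gives $\Delta=\varphi(F)+O(h^2)$. Since $\|\varphi(F)\|\asymp f$ and $h^2\le f_0f$, we get $b\asymp f$ for small $f_0$.

Next, $E'=-\mu L^\circ$, so $a'\asymp h^2\ell_1$ and $A'-A=E'-\Delta K'=O(f)$. All systems and gains in the family are within $O(f_0)$ of $\Theta$ and $K$. Decreasing $f_0$ gives regularity and the last assertion. The comparison of singular values follows from (3). ■

The last assertion implies that $\mathbb E\|x_t\|^2\lesssim1$ under every proper policy on such a family.

### 4.6. Putting Everything Together

**Proof of Theorem 2** Suppose $\chi_t=1$, and apply Lemmas 9 and 10(a) to $\Theta=\Theta_*$ and $\Theta'=\tilde\Theta_t$. Here $a'=G_t$. Since $\Theta_*\in\mathcal P_t$, we may take $\varepsilon=0$ for OFU and $\varepsilon=\varepsilon_t$ for $\mathrm{OFU}^\approx$. If $\sigma>0$, we obtain

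$$
k_t^2\lesssim\mathfrak r_T\big(T^{-1}+\kappa^2G_t^2+\varepsilon^2/\sigma^2\big).
$$

By (7) and Lemma 8(a), the regret of OFU is $O(\kappa^2\mathfrak r_T\log^2T)$. Since $1\le\kappa\lesssim1/\sigma$, the regret of $\mathrm{OFU}^\approx$ is $O(\sigma^{-2}\mathfrak r_T\log^2T)$.

For OFU and any $A_*$, Lemma 10(a) also gives $k_t^2\lesssim\alpha G_t+G_t^2$. By (7), Lemma 8(a) and Cauchy–Schwarz, the regret is

$$
O\big(\alpha\sqrt T\log T+\log^2T\big).
$$

Take the smaller of the two bounds and use $\mathfrak r_T\ge1$. ■

**Proof of Theorem 3** Suppose $\chi_t=1$. Then $K(\Theta_*)=\sum_jc_jK(\Theta^j)$ for some coefficients with $\sum_jc_j=1$. Replacing the $j$th vertex of the simplex by $K(\Theta_*)$ multiplies its volume by $|c_j|$. Maximality therefore gives $|c_j|\le1$. It follows that every pair $(\Theta_*,\Theta^i)$ has $e\le(nd+1)G_t$.

Lemmas 9 and 10(b) now give

$$
k_t^2\lesssim\alpha G_t+G_t^2\qquad\text{and, if }\sigma>0,\qquad k_t^2\lesssim\mathfrak r_T(T^{-1}+\kappa G_t^2).
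$$

If $d=1$, the second bound holds for every $A_*$ with $1$ in place of $\kappa$. Sum these bounds as in the preceding proof. ■

**Proof of Theorem 4** Apply Lemma 11 at $\Theta_*$ with $h^2=\eta/(\ell_1\sqrt T)$, where $\eta$ is a small constant. Since $\ell_1\asymp\alpha$ and $\alpha\sqrt T\ge1$, we have $h\le f_0$ for small $\eta$. Moreover,

$$
Tk^2\asymp\eta\,\alpha\sqrt T,\qquad T(h^2\ell_1)^2=\eta^2.
$$

The probing policy of Lemma 13, with $\theta=b/2$, shows that on $\{\Theta_*,\Theta(h,f)\}$

$$
\mathfrak r_T\lesssim f^{-2}\log^2T. \tag{13}
$$

Below, $\ell_1/\ell_n$ is infinite if $\ell_n=0$.

(a) Take $f=f_0\wedge(h\ell_1/\ell_n)$. Let $\nu$ be the first time at which the policy selects $\Theta_*$, with $\nu=T$ if it never does. Since $J'<J(\Theta_*)$, optimism implies $\mathbb P_{\Theta'}(\nu=T)\ge9/10$.

Before time $\nu$ the policy applies $K'$, so $\mathrm{KL}_\nu\lesssim Ta'^2\lesssim\eta^2$. For small $\eta$, Lemma 12(b) gives

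$$
\mathrm{Reg}_T(\pi,\Theta_*)\gtrsim Tk^2\gtrsim\alpha\sqrt T.
$$

By (13), $\mathfrak r_T\lesssim(1+\alpha\sqrt T/\kappa^2)\log^2T$. The claim follows because

$$
\frac{\alpha\sqrt T}{1+\alpha\sqrt T/\kappa^2}\ge\frac12\big(\kappa^2\wedge\alpha\sqrt T\big).
$$

(b) Take $f=f_0\wedge\big(h\sqrt{\ell_1/\ell_n}\big)$. Since $g_1^\top Hg_2=0$,

$$
F^\top HF=h^2y_1y_1^\top+f^2y_ny_n^\top,\qquad\text{so}\qquad\|F^\top HFL\|=h^2\ell_1.
$$

Therefore $\Delta D=\varphi(F)FL+O(h^2k)=O(h^2\ell_1)$. By (8), $e\lesssim h^2\ell_1$.

A proper policy has $\|(\Theta'-\Theta_*)z_t\|\le e\|x_t\|$ at every step. Thus $\mathrm{KL}_T\lesssim\eta^2$. For small $\eta$, Lemma 12(a) shows that the regret is $\gtrsim\alpha\sqrt T$ on one of the two systems. This time (13) gives $\mathfrak r_T\lesssim(1+\alpha\sqrt T/\kappa)\log^2T$, and we conclude as in part (a). ■

Theorem 5 is proved in Appendix C.

## Appendix A. Tools from Hypothesis Testing

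Run the same policy on two regular systems $\Theta$ and $\Theta'$. Record the states, the selected models and the controls up to a stopping time $\nu\le T$. By the chain rule, the Kullback–Leibler divergence between the two laws of this record is

$$
\mathrm{KL}_\nu=\frac12\,\mathbb E_\Theta\sum_{t<\nu}\|(\Theta'-\Theta)z_t\|^2. \tag{14}
$$

By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathrm{KL}_\nu/2}$.

**Lemma 12** *(a) If $\mathrm{KL}_N\le1/2$ for a deterministic $N\le T$, then the regret on one of the two systems is $\gtrsim(N-1)k^2$.*

*(b) Suppose that $\mathrm{KL}_\nu\le1/50$, that $\mathbb P_{\Theta'}(\nu=T)\ge9/10$, and that $\|u_t-Kx_t\|\ge\|Dx_t\|$ for $t<\nu$. Then the regret on $\Theta$ is $\gtrsim Tk^2$.*

**Proof** For $t\ge1$, the projection of $x_t$ on a top right singular vector of $D$ is conditionally Gaussian with variance one. Its density is at most $(2\pi)^{-1/2}<0.4$. Hence

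$$
\mathbb P_\Theta(\|Dx_t\|\ge k/2)\ge0.6. \tag{15}
$$

(a) On this event, $u_t$ is at distance at least $k/4$ from $Kx_t$ or from $K'x_t$. The total variation distance is at most $1/2$. So for $1\le t<N$,

$$
\mathbb P_\Theta(\|u_t-Kx_t\|\ge k/4)+\mathbb P_{\Theta'}(\|u_t-K'x_t\|\ge k/4)\ge0.1.
$$

Sum over $t$ and use $H,H'\succeq R$.

(b) The total variation distance is at most $0.1$, so $\mathbb P_\Theta(\nu=T)\ge0.8$. Together with (15), this gives $\mathbb P_\Theta(\|u_t-Kx_t\|\ge k/2)\ge0.4$ for $1\le t<T$. Sum over $t$. ■

## Appendix B. A Probing Policy

**Lemma 13** *Suppose that $\|A+BK'\|\le\bar\rho$ for all $\Theta,\Theta'$ in a prior set $\mathcal S$. For every $\theta>0$, there is a policy whose regret on each member of $\mathcal S$ is*

$$
O\Big(1+\theta^{-2}\log^2T+T\sup\{k^2:\Theta,\Theta'\in\mathcal S,\ b\le\theta\}\Big).
$$

**Proof** Let $K_0$ be the gain of any member, and let $N=\lceil C\theta^{-2}\log^2T\rceil$. For $t<N\wedge T$, apply $u_t=K_0x_t+\zeta_t$, where the $\zeta_t$ are independent and uniform on $\{-1,1\}^d$. If $N<T$, form

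$$
\hat B=\frac1N\sum_{t<N}x_{t+1}\zeta_t^\top.
$$

From then on, apply the gain of a member of $\mathcal S$ whose input matrix is nearest to $\hat B$.

Throughout the run, $\|x_t\|\lesssim\sum_{j<t}\bar\rho^{\,j}(1+\|w_{t-j}\|)$. Thus $\mathbb E\|x_t\|^4\lesssim1$, and the first phase costs $O(N)$.

Suppose $N<T$. Let $(A,B)$ be the true system, and condition on the entire noise sequence. The matrices

$$
x_{t+1}\zeta_t^\top-B=\big((A+BK_0)x_t+w_{t+1}\big)\zeta_t^\top+B(\zeta_t\zeta_t^\top-I)
$$

are then martingale differences bounded by $O(1+W)$. Also, $W\lesssim\sqrt{\log T}$ with probability at least $1-T^{-2}$. Azuma's inequality, applied entrywise, gives $\|\hat B-B\|\lesssim(\log T)/\sqrt N$ with probability at least $1-2T^{-2}$.

For large $C$ this error is at most $\theta/2$, so the selected model has $b\le\theta$. This accounts for the last term of the bound. By Cauchy–Schwarz and the fourth moment bound, the remaining event contributes $O(1)$. ■

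## Appendix C. Proof of Theorem 5

In this appendix, constants may depend on $\Theta_*$. Apply Lemma 11 at $\Theta_*$, where now $\ell_n=0<\ell_1$. For a large $j_1$, define

$$
\Theta_j=\Theta(2^{-j},j^{-2})\quad(j\ge j_1),\qquad\Theta_\infty=\Theta_*.
$$

Subscripts $j$ refer to the pair $(\Theta_*,\Theta_j)$. Since $\Theta_j\to\Theta_*$, every subfamily containing $\Theta_*$ is compact. The gain differences are

$$
D_j=2^{-j}g_1y_1^\top L. \tag{16}
$$

**The minimax regret.** The map $\varphi$ is smooth and has an injective derivative at zero. Thus $\|\varphi(F)-\varphi(F')\|\gtrsim\|F-F'\|$ near zero. For $j_1\le i<j\le\infty$ and large $j_1$, it follows that

$$
\|B_i-B_j\|\ge C^{-1}(i^{-2}-j^{-2})-C4^{-i}\gtrsim i^{-3},\qquad\|K_i-K_j\|\lesssim2^{-i}.
$$

Let $\theta$ be a small constant times $\log^{-3}T$. Then $\|B_i-B_j\|\le\theta$ forces $i\ge\log T$, and hence $T\|K_i-K_j\|^2\lesssim1$. Lemma 13 gives regret $O(\log^8T)$ on the whole family, and so on each subfamily.

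**Part (a).** Keep $\Theta_*$ and the systems with indices $j_1<j_2<\cdots$, where $j_{p+1}=16^{j_p}$. Since $J(\Theta_*)-J(\Theta_j)\asymp4^{-j}$, the costs increase strictly along these indices when $j_1$ is large.

Fix $j=j_{p+1}$ with $p$ large, and let $T=\lfloor\eta16^j\rfloor$ for a small constant $\eta$. Run OFU on $\Theta_*$, and let $q_t$ indicate that the selected index is less than $j$. When $q_t=1$, Lemma 11 gives $G_t^2\gtrsim16^{-j_p}=1/j$. By Lemma 8,

$$
\mathbb E_{\Theta_*}\sum q_t\|x_t\|^2\lesssim j\log^2T\lesssim j^3.
$$

Let $\nu$ be the first time at which the selected index exceeds $j$, with $\nu=T$ if there is none. Optimism gives $\mathbb P_{\Theta_j}(\nu=T)\ge9/10$.

Consider the divergence between $\Theta_*$ and $\Theta_j$ up to time $\nu$. Steps with index $j$ contribute $O(T16^{-j})$ in total. For steps with smaller indices, use $\|\Theta_j-\Theta_*\|\lesssim j^{-2}$ and the last display. This gives

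$$
\mathrm{KL}_\nu\lesssim T16^{-j}+j^{-4}j^3\le\eta+1/j.
$$

By (16), $\|u_t-K(\Theta_*)x_t\|\ge\|D_jx_t\|$ for $t<\nu$. For small $\eta$ and all large $p$, Lemma 12(b) yields

$$
\mathrm{Reg}_T(\mathrm{OFU},\Theta_*)\gtrsim T4^{-j}\gtrsim\sqrt T.
$$

**Part (b).** Keep the whole family. Given a large $T$, choose $j$ with $\eta/16<T16^{-j}\le\eta$.

Since $d\ge2$, we have $F_j^\top Hg_1=2^{-j}y_1$, and therefore $\|\Delta_jg_1\|\lesssim2^{-j}$. By (8) and (16), $a_j\lesssim4^{-j}$. For a proper policy, (16) also shows that $u_t-K(\Theta_*)x_t$ is always a multiple of $g_1$. The divergence between $\Theta_*$ and $\Theta_j$ thus satisfies

$$
\mathrm{KL}_T\lesssim T16^{-j}+4^{-j}\,\mathrm{Reg}_T(\pi,\Theta_*).
$$

If $\mathrm{Reg}_T(\pi,\Theta_*)>\sqrt T$, we are done. Otherwise $\mathrm{KL}_T\lesssim\eta+\sqrt\eta$. For small $\eta$, Lemma 12(a) then gives regret $\gtrsim T4^{-j}\gtrsim\sqrt T$ on $\Theta_*$ or on $\Theta_j$. ■
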